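# The Plug-in Model Inherits Mixing: Optimal Sample Complexity for Empirical Markov Chains and MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the empirical model used by the plug-in approach mixes when the true model does, in the regime where the number $n$ of samples per state-action pair is far below the number $S$ of states. For every Markov chain with mixing time $\tau$, we show that $O(\tau\log S)$ samples per state give an empirical chain with relaxation time $O(\tau)$ and mixing time $O(\tau\log S)$. For $\tau\log^2S\lesssim n\le\tau S$, the mixing time is $O(\tau\log S/\log(n/\tau))$. The sample size and this rate are optimal, and neither requires reversibility or any condition on the stationary distribution. We also prove a Bernstein-type inequality for the whole spectrum of an arbitrary empirical transition matrix.

For Markov decision processes (MDPs), we settle a question of Zurek and Chen: preserving the uniform mixing time $\tau_{\rm unif}$ takes $n=\Theta(S\tau_{\rm unif})$. Nevertheless, $n=\widetilde O(\tau_{\rm unif})$ makes the empirical MDP weakly communicating, bounds its optimal bias span for all rewards simultaneously, and makes its Bellman equation well conditioned. It follows that the unmodified plug-in approach attains the optimal mixing-based sample complexity up to logarithms, which is stronger than their conjecture.

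## 1 Introduction

The plug-in approach replaces an unknown transition kernel $P$ by its empirical estimate $\widehat P$ and plans in the result. Its optimal sample size per state-action pair grows only logarithmically with $S$, so most possible transitions may never be observed. Existing analyses show that particular value functions survive this sparsification. Much less is known about the long-run behavior of $\widehat P$ itself.

That behavior matters for average rewards. The guarantee of Zurek and Chen (2024, Theorem 1) for the plug-in approach involves three random objects: the event that $\widehat P$ is weakly communicating, its optimal bias span, and a discount threshold $\widehat\gamma^\star$. They show that $\widehat P$ inherits the diameter of $P$, and leave open whether it inherits the uniform mixing time for small $n$. They conjecture that an argument of this kind makes their anchored, unperturbed algorithm optimal for uniformly mixing MDPs.

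The question is difficult even with one action. Let a hub move to a uniformly random leaf, and let each leaf return to the hub with probability $0.01$ and otherwise stay put. This chain mixes in constant time. Yet for $n\ll S$, the stationary distributions of $P$ and $\widehat P$ are at total variation distance about $0.99$. We must therefore prove that $\widehat P$ mixes without showing that it is close to $P$. Moreover, mixing is a statement about all test functions, including those chosen after seeing the data.

We give a sharp answer for arbitrary chains and locate all eigenvalues of $\widehat P$. For MDPs, we show that uniform mixing is not inherited, but that the consequences of uniform mixing needed for planning are. In particular, we control all three random objects above. Table 1 summarizes the results.

### 1.1 Related Work

| Property of $\widehat P$ | Samples per pair | Reference |
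|---|---|---|
| Diameter $O(D)$ | $\widetilde O(D)$ | Zurek and Chen (2024) |
| Mixing time $O(\tau)$ | $O(S\tau^2)$ | Row-wise $\ell_1$ bound |
| Relaxation time $O(\tau)$, mixing time $O(\tau\log S)$ | $\Theta(\tau\log S)$ | Theorems 1 and 6 |
| Optimal bias span $\widetilde O(\tau_{\rm unif})$ for all rewards | $\widetilde O(\tau_{\rm unif})$ | Theorem 4 |
| Uniform mixing time $O(\tau_{\rm unif})$, if $\log A=O(S)$ | $\Theta(S\tau_{\rm unif})$ | Theorem 7 |

**Table 1.** Sample sizes at which the empirical model inherits properties of the true model, at a small constant failure probability.

**The plug-in approach.** Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020) analyze discounted problems. For average rewards, Zurek and Chen (2024) obtain the optimal mixing-based rate using both anchoring and reward perturbation. Zurek and Chen (2025) obtain the span-based rate by calibrating a discount factor. Zurek and Chen (2026a) prove that the unmodified method is optimal in terms of the diameter, which can be arbitrarily larger than $\tau_{\rm unif}$. These guarantees concern one reward function. When mixing of an empirical chain is needed, as in Wu et al. (2026, Lemma D.2), the usual route is through row-wise $\ell_1$ errors, which requires $n\gtrsim S$.

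**Sampled chains.** Spectral methods for estimating relaxation times (Hsu et al., 2019; Wolfer and Kontorovich, 2024) use sample sizes that grow with the inverse of the smallest stationary probability. Directed spectral sparsification (Cohen et al., 2017) uses an Eulerian scaling and nonuniform sampling. For sparse random digraphs, Bordenave et al. (2018) prove cutoff at an entropic time. Our factor $\log S/\log(n/\tau)$ is such an entropic time, and we show that it is the worst possible loss for any underlying chain. Alt et al. (2021) bound the spectral radius of matrices with independent entries, and Wormell (2026) studies pseudospectra of data-driven matrices.

## 2 Problem Setup

An MDP has a state set $\mathcal S$ of size $S\ge2$, $A$ actions, a kernel $P$ with rows $P_{sa}$, and a reward $r\in[0,1]^{SA}$. We observe $n$ independent samples from every row, and $\widehat P_{sa}$ is their empirical distribution. A stationary policy $\pi$ induces a chain $P_\pi$. A Markov chain is the case $A=1$.

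**Mixing.** If a stochastic matrix $Q$ has a unique stationary distribution $\nu$, its mixing time is
$$\tau(Q)=\inf\{t\ge1:\ \max_s\|e_s^\top Q^t-\nu^\top\|_1\le1/2\}.$$
Otherwise $\tau(Q)=\infty$. The uniform mixing time $\tau_{\rm unif}$ is the maximum of $\tau(P_\pi)$ over deterministic policies.

Write $\operatorname{sp}(h)=\max h-\min h$. For a real matrix $M$ with equal row sums, the Dobrushin coefficient
$$\kappa(M)=\tfrac12\max_{x,y}\|M_x-M_y\|_1$$
is its operator seminorm with respect to $\operatorname{sp}$. It is submultiplicative and at most $\|M\|_{\infty\to\infty}$. We have $\kappa(Q^t)\le2^{-\lfloor t/\tau(Q)\rfloor}$, and $\kappa(Q^t)\le1/4$ implies $\tau(Q)\le t$.

**Average rewards.** We write $\rho^\pi$, $\rho^\star$, $h^\star$ and $V^\star_\gamma$ for the gain of $\pi$, the optimal gain, the optimal bias and the optimal discounted value. They satisfy $V^\star_\gamma=\rho^\star/(1-\gamma)+h^\star+o(1)$ as $\gamma\uparrow1$ (Puterman, 1994). An MDP is weakly communicating if it consists of a closed communicating set together with states that are transient under every policy.

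Hats denote the same quantities for $\widehat P$. For any $b\in\mathbb R^{SA}$, let
$$(\widehat{\mathcal T}_bh)(s)=\max_a\{b_{sa}+\widehat P_{sa}h\}.$$
As in Zurek and Chen (2024), $\widehat\gamma^\star$ is the smallest discount factor beyond which $\widehat V^\star_\gamma-\widehat h^\star$ stays within $1/n$ of a constant vector in $\|\cdot\|_\infty$.

The symbols $C,C_1,C_2,\dots$ denote absolute constants, and $\widetilde O$ hides logarithmic factors.

## 3 Main Results

### 3.1 Empirical Markov Chains

**Theorem 1.** *There is an integer $C_1$ such that, for every chain $P$ with mixing time $\tau<\infty$, with probability at least $1-\delta$,*
$$\kappa\big(\widehat P^{\,C_1\tau\ell}\big)\le2^{-\ell}+S\left(\frac{C_1\tau\log(S/\delta)}{n}\right)^{\ell}\qquad\text{for all integers }\ell\ge1.\tag{1}$$
*In particular, suppose $n\ge2C_1\tau\log(S/\delta)$. Then every eigenvalue of $\widehat P$ other than a simple eigenvalue $1$ has modulus at most $2^{-1/(C_1\tau)}$, and*
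$$\tau(\widehat P)\le C_1\tau\left(4+\frac{\log S}{\log\frac{n}{C_1\tau\log(S/\delta)}}\right).$$

Sampling thus costs only a constant factor in the asymptotic rate of convergence, together with an initial delay. With $n\gtrsim\tau S^{c}$, for any fixed $c>0$ and $\delta$, the mixing time is also preserved up to a constant. Theorem 6 shows that the delay is unavoidable.

The next result needs no mixing assumption. For $\lambda\in\mathbb C$, let
$$\operatorname{res}(\lambda)=\min_{v\in\mathbb C^S,\ \|v\|_\infty=1}\|Pv-\lambda v\|_\infty .$$
This vanishes exactly at the eigenvalues of $P$.

**Theorem 2.** *Let $P$ be any stochastic matrix, let $\alpha=\log(Sn/\delta)/n$, and define*
$$\Omega=\Big\{\lambda:\ |\lambda|\le1,\ \ \operatorname{res}(\lambda)\le C_2\big(\sqrt{(1-|\lambda|)\alpha}+\alpha\big)\Big\}.$$
*With probability at least $1-\delta$, all eigenvalues of $\widehat P$ lie in $\Omega$. Moreover, each connected component of $\Omega$ contains equally many eigenvalues of $P$ and $\widehat P$, counted with multiplicity.*

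The quantity $1-|\lambda|$ plays the role of the variance in Bernstein's inequality. For example, consider a group of slow modes surrounded by a contour on which $1-|\lambda|=O(1/T)$ and $\operatorname{res}(\lambda)\gtrsim1/T$. Their number is recovered from $\widetilde O(T)$ samples per state.

### 3.2 Empirical MDPs

Theorem 1 extends to policies that depend on the data in a limited way.

**Theorem 3.** *Suppose $\tau_{\rm unif}<\infty$. For each $(s,a)$, let $\Pi_{sa}$ be a list of at most $M$ deterministic policies, computed from independent randomness and the samples at the other pairs. With probability at least $1-\delta$, every $\pi\in\bigcap_{s,a}\Pi_{sa}$ satisfies (1), with $\widehat P_\pi$, $\tau_{\rm unif}$ and $\log(SAM/\delta)$ in place of $\widehat P$, $\tau$ and $\log(S/\delta)$.*

This covers the policy returned by the anchored and perturbed plug-in method. With perturbation level $\xi$, that policy belongs to such lists with probability at least $1-\delta$, where $M\le24SA^2n^3/(\xi\delta)$ (Li et al., 2020; see Zurek and Chen, 2024, Appendices B.2 and C.1).

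By Theorem 7 below, no such statement holds for all policies. It is therefore surprising that the optimal bias span is controlled for all rewards.

**Theorem 4.** *Suppose $\tau_{\rm unif}<\infty$. Fix a reward $r$ and an integer $L\ge1$. Let $K=C_3L^4\tau_{\rm unif}$, and suppose*
$$n\ge C_4KS^{1/L}\log(SAn/\delta).$$
*With probability at least $1-\delta$, the following hold.*

1. *$\widehat P$ is weakly communicating. Simultaneously for every reward in $[0,1]^{SA}$ and every $\gamma<1$, we have $\operatorname{sp}(\widehat V^\star_\gamma)\le K$ and $\operatorname{sp}(\widehat h^\star)\le K$.*
2. *For the reward $r$ and every $h\in\mathbb R^S$,*
$$\operatorname{sp}(h-\widehat h^\star)\le3K\operatorname{sp}(\widehat{\mathcal T}_rh-h)+\frac1{2n}.$$
3. *For the reward $r$, we have $1/(1-\widehat\gamma^\star)\le n^3$.*

With $L=\lceil\log_2S\rceil$, both $K$ and the required $n$ are $\widetilde O(\tau_{\rm unif})$. Part 1 includes rewards built from the data, such as exploration bonuses and pessimistic penalties. Part 2 says that any planner with a small Bellman residual has nearly found the optimal bias. The conditioning of the true Bellman equation is studied by Zurek and Chen (2026b).

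**Corollary 5.** *Suppose $\tau_{\rm unif}<\infty$, and let $\widehat\pi$ be a bias-optimal policy of $(\widehat P,r)$. With probability at least $1-\delta$,*
$$\rho^\star-\rho^{\widehat\pi}\le\sqrt{\frac{C_5\,\tau_{\rm unif}\log^7(SAn/\delta)}{n}}\ \mathbf 1 .$$
*The same bound holds for the anchored, unperturbed method of Zurek and Chen (2024, Theorem 3).*

The second statement is their conjecture, and the first shows that anchoring is unnecessary as well. The total sample complexity $\widetilde O(SA\tau_{\rm unif}/\varepsilon^2)$ matches the lower bound of Jin and Sidford (2021) up to logarithms.

### 3.3 Hard Instances for the Plug-in Model

**Theorem 6.** *For every $S\ge2$ and integer $\tau\ge4$, there is a chain with mixing time at most $\tau$ and the following properties.*

1. *If $\delta\le10^{-4}$ and $n\le\frac\tau{16}\log(S/\delta)$, then $\tau(\widehat P)=\infty$ with probability greater than $\delta$.*
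2. *If $n\ge\tau\log S$, then with probability at least $1-17/\sqrt S$,*
$$\tau(\widehat P)\ge\frac{\tau\log S}{192\log(12n/\tau)}.$$
*On the same event, some reward has either a nonconstant empirical gain or an empirical bias span of at least a quarter of this bound.*

Hence the sample size in Theorem 1 is optimal up to a constant. For fixed $\delta$, its mixing bound is also optimal up to a constant throughout $C\tau\log^2S\le n\le\tau S$. The factor $L^4$ in Theorem 4 cannot be reduced below order $L$. We do not claim that the exponent $4$ is sharp.

Finally, we answer the question about the uniform mixing time itself.

**Theorem 7.** *For every $S\ge3$ and integer $\tau\ge20$, there is an MDP with $A=2$ and $\tau_{\rm unif}\le\tau$ such that, for each $n$, with probability at least $1/2$,*
$$\widehat\tau_{\rm unif}\ge\frac{(S-2)\tau^2}{400\,n}.$$
*If $n\le\tau\sqrt{S-2}/15$, then $\widehat\tau_{\rm unif}=\infty$ with probability at least $1/2$.*

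*Conversely, in any MDP, if $n\ge C_6\tau_{\rm unif}(S+\log(A/\delta))$, then $\widehat\tau_{\rm unif}\le3\tau_{\rm unif}$ with probability at least $1-\delta$.*

## 4 Proof Techniques

Like Zurek and Chen (2024), we separate deterministic arguments from the Bernstein inequalities they require. Let $E=\widehat P-P$. This matrix is small on each fixed vector, although its operator norm can be of order one.

**From fixed vectors to invertibility.** Lemma 8 shows that if the rows of $EF$ are independent and $EF$ is small on fixed vectors, then $I-EF$ is invertible, with an inverse of norm at most $2S$. The proof removes one row at a time and uses a continuity argument of the kind familiar from local laws in random matrix theory (Erdős et al., 2009). We apply it in the Kato-type norm $\|(I-\gamma P)^{-1}|g|\|_\infty$. In this norm, the total-variance argument of Azar et al. (2013) makes the sample size linear in $\tau$.

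**From invertibility to mixing.** Split a long trajectory into blocks, and write each block as $P^t+(\widehat P^t-P^t)$. In the expanded product, terms with many true blocks are small because $P$ mixes. For the other terms, multiply each error block by a complex parameter $\theta$. Lemma 8 bounds the resulting generating function for $|\theta|$ as large as $\sqrt{n/(\tau\log S)}$. By Cauchy's estimate, each error block then contributes a factor $\sqrt{\tau\log S/n}$, even though all blocks reuse the same samples.

**The nonlinear case.** Suppose a nonconstant vector $g$ nearly solves $\widehat{\mathcal T}_0g=g$. If $g$ is specified by $k$ numbers, then only about $kS^{-1/L}$ rows can violate Bernstein's inequality for it. Uniform mixing lets us approximately reconstruct $g$ from one number per violating row and one further number. This is a shorter description, in the spirit of sample compression (Littlestone and Warmuth, 1986). After $L$ rounds only a constant remains, which is a contradiction.

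## 5 Conclusion

An empirical Markov chain inherits mixing from $\Theta(\tau\log S)$ samples per state, at the price of an entropic delay. An empirical MDP may contain policies that never mix, but its optimal control problem remains well conditioned. Two questions remain open here: the sharp power of $L$ in Theorem 4, and whether its uniformity over rewards extends to all MDPs whose optimal bias span is bounded for every reward.

## A Additional Notation and Guide to Appendices

Appendix B proves Theorems 1–3. Appendix C proves Theorem 4 and Corollary 5, and is independent of Appendix B. Appendix D proves Theorems 6 and 7.

Absolute values, squares and inequalities of vectors are entrywise. For a distribution $p$ and $v\in\mathbb C^S$, let $\mathbb V_p[v]=p|v|^2-|pv|^2$. Its square root is a seminorm bounded by $\|v\|_\infty$. For a stochastic matrix $Q$, $\mathbb V_Q[v]$ is the vector of row variances. We use three standard facts.

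- **Bernstein's inequality.** For fixed real $v$ and $x>0$, with probability at least $1-2e^{-x}$,
$$|E_{sa}v|\le\sqrt{2x\,\mathbb V_{P_{sa}}[v]/n}+2x\operatorname{sp}(v)/(3n).\tag{2}$$
- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Spijker's lemma** (Spijker, 1991). If a ratio of polynomials of degree at most $d$ has modulus at most $1$ on the unit circle, then it maps the circle to a curve of length at most $2\pi d$.

## B Proofs of Markov Chain Theorems

### B.1 A leave-one-out lemma

Let $\|\cdot\|$ be a monotone norm on $\mathbb C^S$, meaning that $|f|\le|g|$ implies $\|f\|\le\|g\|$. The same symbol denotes its operator norm. Let $\psi_1,\dots,\psi_S$ be norms on $\mathbb C^S$, write $\psi(v)=(\psi_s(v))_s$, and set
$$N(F)=\sup_{\|g\|\le1}\|\psi(Fg)\|.$$
Then $N$ is a norm on matrices, and $N(FB)\le N(F)\|B\|$.

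Let $\mathcal M$ be a connected set of matrices that contains $0$ and on which $N\le1/12$. Let $\mathcal N\subseteq\mathcal M$ be a finite $1/(54S^2)$-net for $N$. Write $E^{(s)}$ for $E$ with row $s$ set to zero. The *test vectors of row $s$* are:

- a fixed Auerbach basis for $\psi_s$;
- the vectors $F(I-E^{(s)}F)^{-1}e_z$, for all $z\in\mathcal S$ and all $F\in\mathcal N$ for which the inverse exists.

There are at most $S(1+|\mathcal N|)$ of them, and they do not depend on row $s$ of $E$.

**Lemma 8.** *Suppose $|E_sv|\le\psi_s(v)$ for every $s$ and every test vector $v$ of row $s$. Then $\|EF\|\le SN(F)$ for every matrix $F$. For every $F\in\mathcal M$, the matrix $I-EF$ is invertible and $\|(I-EF)^{-1}\|\le2S$.*

*Proof.* Expanding in the Auerbach basis gives $|E_sv|\le S\psi_s(v)$ for all $v$. This proves the first claim.

For $F\in\mathcal M$, put $Y=EF$, $X=(I-Y)^{-1}$ and
$$\Lambda(F)=\max_z\|(X-I)e_z\|/\|e_z\|,$$
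with $\Lambda(F)=\infty$ if $X$ does not exist. Monotonicity gives $|g_z|\|e_z\|\le\|g\|$, so $\|X\|\le S(1+\Lambda(F))$. It suffices to show that $\Lambda\le1/3$ on $\mathcal M$.

*Step 1: if $\Lambda(F)\le1/2$ and $N(F'-F)\le1/(54S^2)$, then $\Lambda(F')\le\Lambda(F)+1/12$.* We have $\|X\|\le3S/2$ and $\|Y'-Y\|\le1/(54S)$. Hence $X'$ exists and $\|X'\|\le3S$. The identity $X'-X=X'(Y'-Y)X$ gives
$$\|(X'-X)e_z\|\le3S\cdot\frac1{54S}\cdot\frac32\|e_z\|=\frac{\|e_z\|}{12}.$$

*Step 2: if $F\in\mathcal N$ and $\Lambda(F)\le1/2$, then $\Lambda(F)\le1/4$.* Write $\phi(g)=\psi(Fg)$, fix $s$, and let $Y^{(s)}=E^{(s)}F$. Since $YX=X-I$, the matrix determinant lemma gives
$$\det(I-Y^{(s)})=X_{ss}\det(I-Y).$$
This is nonzero because $|X_{ss}-1|\le1/2$. Also $(I-Y^{(s)})Xe_s=X_{ss}e_s$. Thus
$$w:=(I-Y^{(s)})^{-1}e_s=Xe_s/X_{ss}$$
satisfies $\|w\|\le3\|e_s\|$. From $\phi_s(w)\|e_s\|\le\|\phi(w)\|\le\|w\|/12$ we get $\phi_s(w)\le1/4$.

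Now let $g=Xe_z$ and $g'=(I-Y^{(s)})^{-1}e_z$, so that $g=g'+(Y_sg)w$. Both $Fg'$ and $Fw$ are test vectors of row $s$. Therefore
$$|Y_sg|\le\phi_s(g')+|Y_sg|\phi_s(w)\le\phi_s(g)+2|Y_sg|\phi_s(w),$$
and so $|Y_sg|\le2\phi_s(g)$. This holds for every $s$, which gives
$$\|g-e_z\|=\|Yg\|\le\|g\|/6\le\|e_z\|/4.$$

*Step 3: continuity.* Suppose $\Lambda(F)\le1/3$ and $F'\in\mathcal M$ is within $1/(54S^2)$ of $F$. Let $F''$ be a net point within that distance of $F'$. Two applications of Step 1 give $\Lambda(F'')\le1/2$. Step 2 improves this to $1/4$, and Step 1 then gives $\Lambda(F')\le1/3$. The set $\{\Lambda\le1/3\}$ is therefore open and closed in $\mathcal M$. It contains $0$, so it equals $\mathcal M$. ∎

### B.2 Variance bounds

Given $\beta>0$, we take
$$\psi_s(v)=\sqrt{\beta\,\mathbb V_{P_s}[v]}+\beta\|v\|_\infty .$$
Condition on the other rows and apply (2) to real and imaginary parts. This shows that each test in Lemma 8 fails with probability at most $4e^{-n\beta/4}$.

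For an integer $T\ge2$, let $\gamma=1-1/T$ and $R=(I-\gamma P)^{-1}$. We use the monotone norm
$$\|g\|=\big\|R|g|\big\|_\infty,\qquad\text{which satisfies}\quad\|g\|_\infty\le\|g\|\le T\|g\|_\infty .$$
For $|\omega|=1$, define
$$R_\omega=(I-\gamma\omega P)^{-1},\qquad F_\omega=\gamma\omega R_\omega,\qquad G_\omega=R_\omega/T.$$
The Neumann series gives $\|R_\omega g\|_\infty\le\|g\|$. Consequently
$$\|G_\omega\|\le1,\qquad\|G_\omega X\|_{\infty\to\infty}\le\|X\|\quad\text{for every matrix }X.\tag{3}$$

**Lemma 9.** *If $\beta T\le1$, then $N(F_\omega)\le\eta:=3\sqrt{\beta T}$.*

*Proof.* Let $v=R_\omega g$, so that $\gamma|Pv|=|v-g|$. Then
$$\gamma^2\mathbb V_P[v]=\gamma^2P|v|^2-|v-g|^2\le-(I-\gamma P)|v|^2+2\|v\|_\infty|g|.$$
Applying $R$ gives $\gamma^2R\,\mathbb V_P[v]\le2\|g\|^2\mathbf 1$. The rows of $R$ sum to $T$, so Cauchy–Schwarz gives $\|\gamma\sqrt{\mathbb V_P[v]}\|\le\sqrt{2T}\|g\|$. Hence $N(F_\omega)\le\sqrt{2\beta T}+\beta T\le\eta$. ∎

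### B.3 Proofs of Theorems 1 and 3

Set $T=128\tau$, $\beta=C\log(S/\delta)/n$ and $\Theta=1/(24\eta)$. We may assume $\Theta\ge64$, since otherwise (1) is trivial for large $C_1$.

**Step 1: the family of matrices.** For complex $|a|\le1/2$ and $|\theta|\le\Theta$, let
$$B=I+a\theta(I-aG_\omega)^{-1}G_\omega .$$
By (3), $\|B\|\le2\Theta$. Let $\mathcal M$ consist of all matrices $\zeta F_\omega B$, over all such $a,\theta$, all $|\omega|=1$ and all $\zeta\in[0,1]$. This set is connected and contains $0$. On it, $N\le2\eta\Theta=1/12$.

We need a net whose size does not depend on $T$. The curve
$$\omega\mapsto(x_1,x_2)=(F_\omega/\eta,\ G_\omega)$$
lies in the unit ball of a $2S^2$-dimensional space with norm $\max\{N(x_1),\|x_2\|\}$. Its Auerbach coordinates are ratios of polynomials of degree at most $S$, with common denominator $\det(I-\gamma\omega P)$. By Spijker's lemma, the curve has length $O(S^3)$. Furthermore,
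$$\zeta F_\omega B=\zeta x_1\Big(\eta I+\frac a{24}\cdot\frac\theta\Theta\,(I-ax_2)^{-1}x_2\Big)$$
is $O(1)$-Lipschitz, for the norm $N$, in $(\zeta,a,\theta/\Theta,x_1,x_2)$. There are five real parameters besides the curve. So there is a net of size $O(S^3(S^2)^6)=O(S^{15})$.

For large $C$, each row therefore passes all its tests with probability at least $1-\delta/S$. Assume from now on that all rows pass.

**Step 2: a generating function.** Let $\widehat G=(I-\gamma\omega\widehat P)^{-1}/T$, $G=G_\omega$ and $Y=EF_\omega$. Since $I-\gamma\omega\widehat P=(I-Y)(I-\gamma\omega P)$,
$$\widehat G=G(I-Y)^{-1},\qquad\widehat G-G=GY(I-Y)^{-1}.$$
With $U_\theta=G+\theta(\widehat G-G)$, it follows that
$$I-aU_\theta=(I-aG)(I-BY)(I-Y)^{-1}.$$
Lemma 8 gives $\|(I-YB)^{-1}\|\le2S$ and $\|Y\|\le S\eta$. Hence $(I-BY)^{-1}=I+B(I-YB)^{-1}Y$ exists and has norm at most $1+S^2/6\le S^2$. By (3),
$$\big\|\widehat G(I-aU_\theta)^{-1}\big\|_{\infty\to\infty}=\big\|G(I-BY)^{-1}(I-aG)^{-1}\big\|_{\infty\to\infty}\le2S^2 .$$
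This holds on the whole disc $|a|\le1/2$. Cauchy's estimate in $a$ gives
$$\|\widehat GU_\theta^k\|_{\infty\to\infty}\le2S^2\,2^k\qquad(k\ge0,\ |\theta|\le\Theta,\ |\omega|=1).\tag{4}$$

**Step 3: extracting a power of $\widehat P$.** Fix $\ell\ge1$ and let $k=2\ell$. Let $t_1,\dots,t_{k+3}$ be independent with $\mathbb P(t_i=t)=\gamma^t/T$ for $t\ge0$, and let $\Sigma$ be their sum. Taking expectations over these times only,
$$\widehat G^3U_\theta^k=\mathbb E\Big[\omega^\Sigma\,\widehat P^{\,t_{k+1}+t_{k+2}+t_{k+3}}\prod_{i=1}^k\big(P^{t_i}+\theta(\widehat P^{t_i}-P^{t_i})\big)\Big]=:\sum_{m,j}\omega^m\theta^jW_{m,j}.$$
Each $W_{m,j}$ is real with equal row sums. Setting $\theta=1$ gives
$$\sum_jW_{m,j}=\mathbb P(\Sigma=m)\,\widehat P^m .$$
Since $\mathbb E\Sigma\le5\ell T$, Markov's inequality yields an $m<10\ell T$ with $\mathbb P(\Sigma=m)\ge1/(20\ell T)$. Fix this $m$.

For $j\le\ell$, we use $\mathbb E\kappa(P^{t_i})\le2\tau/T=1/64$ and $\kappa(\widehat P^t-P^t)\le2$. Given $t_1,\dots,t_k$, the event $\Sigma=m$ has probability at most $1/T$. Therefore
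$$\sum_{j\le\ell}\kappa(W_{m,j})\le\frac1T\sum_{j\le\ell}\binom{2\ell}{j}2^j\,64^{-(2\ell-j)}\le\frac{8^{-\ell}}T .$$

For $j>\ell$, average over $\omega$ on the unit circle. Parseval's identity, with $\|\cdot\|_F$ the Frobenius norm, gives
$$\operatorname{avg}_\omega\|\widehat G\|_{\infty\to\infty}^2\le S\operatorname{avg}_\omega\|\widehat G\|_F^2=\frac S{T^2}\sum_{t\ge0}\gamma^{2t}\|\widehat P^t\|_F^2\le\frac{S^2}T .$$
Combining this with (4) and Cauchy's estimate in $\theta$,
$$\sum_{j>\ell}\kappa(W_{m,j})\le\sum_{j>\ell}\frac{2S^4\,4^\ell\,\Theta^{-j}}T\le\frac{2S^4}T\Big(\frac4\Theta\Big)^\ell .$$

Add the two bounds and divide by $\mathbb P(\Sigma=m)$. Since $20\ell\le10\cdot2^\ell$ and $8/\Theta\le\Theta^{-1/2}$,
$$\kappa(\widehat P^{10\ell T})\le\kappa(\widehat P^m)\le10\cdot4^{-\ell}+20S^4\Theta^{-\ell/2}.$$
Replacing $\ell$ by $16\ell$ gives
$$\kappa(\widehat P^{160\ell T})\le2^{-\ell}+\big(S(3\Theta^{-2})^\ell\big)^4 .$$
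The fourth power can be dropped because the left side is at most $1$. As $\Theta^{-2}=5184\beta T$, this proves (1).

The eigenvalue bound follows by letting $\ell\to\infty$. The mixing bound follows by choosing $\ell$ so that both terms in (1) are at most $1/8$. This proves Theorem 1.

For Theorem 3, use $T=128\tau_{\rm unif}$ and replace $\delta$ by $\delta/(AM)$. For each $(s,a)$ and each $\pi\in\Pi_{sa}$ with $\pi(s)=a$, apply the tests of row $s$ for the chain $P_\pi$. These test vectors are independent of the samples at $(s,a)$. A union bound over at most $SAM$ choices shows that all tests pass with probability at least $1-\delta$. Steps 2 and 3 are deterministic, so they then apply to every $\pi\in\bigcap_{s,a}\Pi_{sa}$. ∎

### B.4 Proof of Theorem 2

Let $\beta=c_0\alpha\ge1/n$. We choose large constants $c_0$, $c_1$ and $C_2$ in this order. We may assume $c_1\beta\le1$, since otherwise $\Omega$ is the whole unit disc.

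Take $\lambda\notin\Omega$ in the unit disc. Put $u=1-|\lambda|$, $Z_\lambda=(\lambda I-P)^{-1}$ and
$$H=\|Z_\lambda\|_{\infty\to\infty}=1/\operatorname{res}(\lambda)\le n.$$
Assign to $\lambda$ the horizon $T=\lceil4/(u+c_1\beta)\rceil$. Then $2\le T\le n$ and $4\le T(u+c_1\beta)\le6$.

Choose $|\omega|=1$ with $\omega\lambda=|\lambda|$, and let $\mu=1/(\gamma\omega)$. Then $F_\omega=(\mu I-P)^{-1}$ and $|\mu-\lambda|\le2/T+u\le8/T$. Two uses of the resolvent identity give
$$Z_\lambda=F_\omega\big(I+(\mu-\lambda)F_\omega+(\mu-\lambda)^2Z_\lambda F_\omega\big).$$
In the norm with horizon $T$, we have $\|F_\omega\|\le T$ and $\|Z_\lambda F_\omega\|\le TH$. By Lemma 9,
$$N(Z_\lambda)\le3\sqrt{\beta T}\,(9+64H/T)\le27\sqrt{6/c_1}+96H\big(\sqrt{\beta u}+\sqrt{c_1}\,\beta\big)\le\frac1{12},$$
where the last step uses $\lambda\notin\Omega$.

For each $T$, let $\mathcal M_T$ consist of the matrices $\zeta Z_\lambda$, with $\zeta\in[0,1]$ and $\lambda$ assigned to $T$. When nonempty, this set is connected and contains $0$. We have
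$$N(X)\le2n\|X\|_{\infty\to\infty},\qquad\|Z_\lambda-Z_{\lambda'}\|_{\infty\to\infty}\le n^2|\lambda-\lambda'|.$$
So $\mathcal M_T$ has a net of size $O(n^9S^6)$, with a constant independent of $c_0,c_1,C_2$. For large $c_0$, Lemma 8 applies to all these sets with probability at least $1-\delta$.

On that event,
$$\lambda I-(P+\zeta E)=(I-\zeta EZ_\lambda)(\lambda I-P)$$
is invertible for all $\zeta\in[0,1]$ and all $\lambda\notin\Omega$ in the unit disc. Each $P+\zeta E$ is stochastic, so all its eigenvalues lie in $\Omega$. As $\zeta$ runs from $0$ to $1$, the eigenvalues follow continuous paths, and each path stays in one component of $\Omega$. ∎

## C Proofs of MDP Theorems

Write $\tau=\tau_{\rm unif}$ and set
$$\epsilon=\frac1{128L},\qquad w=\frac{4\tau}\epsilon,\qquad T_1=\frac w\epsilon,\qquad T=\frac{T_1}\epsilon,\qquad K=\frac T\epsilon,\qquad\beta=\frac1K .$$
This fixes $C_3$. We take $C_4$ large, so that in particular $n\ge100K$. Policies in Sections C.1 and C.2 are deterministic and stationary.

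A *penalty* is a vector $\Delta\in[0,\infty)^{SA}$ with $\min_a\Delta_{sa}=0$ for every $s$. A pair $(s,a)$ is *exceptional* for $g\in[0,1]^S$ if
$$|E_{sa}g|>\sqrt{\beta\,\mathbb V_{P_{sa}}[g]}+\beta .$$

### C.1 Reconstruction from exceptional pairs

Call a set *unavoidable* if, under $P$, every policy from every state visits it by time $\tau$ with probability at least $1/4$. Such a set is missed up to time $w$ with probability at most $(3/4)^{4/\epsilon}\le\epsilon$. The next lemma is related to the connection between mixing and hitting large sets (Oliveira, 2012).

**Lemma 10.** *Every $g\in\mathbb R^S$ takes a value $c$ such that both $\{g\le c\}$ and $\{g\ge c\}$ are unavoidable.*

*Proof.* Suppose neither a set $U$ nor its complement is unavoidable. Then one policy, from some state, stays in $U$ through time $\tau$ with probability above $3/4$. Another does the same in $U^c$. The policy $\pi$ that follows the first on $U$ and the second on $U^c$ has $\kappa(P_\pi^\tau)>1/2$, a contradiction.

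Now let $c$ be the smallest value of $g$ for which $\{g\le c\}$ is unavoidable. Then $\{g<c\}$ is not unavoidable, so $\{g\ge c\}$ is. ∎

A *description* is a triple $d=(I,u,c)$, where $I$ is a set of state-action pairs, $u\in[0,1]^I$ and $c\in[0,1]$. It defines a vector as follows. Obtain $P'$ from the true kernel $P$ by sending each $(s,a)\in I$ to a new absorbing state $\dagger_{sa}$, which carries no penalty. Let $\bar g$ equal $c$ on $\mathcal S$ and $u_{sa}$ at $\dagger_{sa}$. For a trajectory $(X_t)$ of $P'_\pi$, let $D_t=\sum_{i<t}\Delta_{X_i,\pi(X_i)}$. Let $\sigma$ be an independent geometric time with $\mathbb P(\sigma\ge t)=(1-1/T_1)^t$. Define
$$\Phi_d(\Delta)(x)=\max_\pi\mathbb E_x^\pi\big[\bar g(X_\sigma)-D_\sigma\big],\qquad x\in\mathcal S.$$

Some policy pays no penalty. Hence $\Phi_d(\Delta)\in[0,1]^S$, and it equals the constant $c$ when $I=\emptyset$. It is $1$-Lipschitz in $(u,c)$ and $T_1$-Lipschitz in $\Delta$. For fixed $d$, it depends on the data only through $\Delta$.

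**Lemma 11.** *Let $\Delta$ be a penalty. Suppose $g\in[0,1]^S$ satisfies $\|\widehat{\mathcal T}_{-\Delta}g-g\|_\infty\le1/T$, and let $I$ be its set of exceptional pairs. Then $\|g-\Phi_d(\Delta)\|_\infty\le23\epsilon$ for some $d=(I,u,c)$ in which $c$ and the entries of $u$ are multiples of $\epsilon$.*

*Proof.* Take $u_{sa}=\widehat P_{sa}g$ and take $c$ from Lemma 10. We show that the error is at most $22\epsilon$. Rounding $u$ and $c$ then finishes the proof.

Extend $g$ by $g(\dagger_{sa})=u_{sa}$. Let $\pi^\circ$ attain the maximum in $\widehat{\mathcal T}_{-\Delta}g$. For a policy $\pi$, put $v=\mathbb V_{P'_\pi}[g]$ and $\xi=1/T+\beta+\sqrt{\beta v}$. By the definition of $I$,
$$P'_\pi g-\Delta_\pi\le g+\xi\quad\text{for every }\pi,\qquad P'_\pi g-\Delta_\pi\ge g-\xi\quad\text{for }\pi=\pi^\circ .$$
The first inequality gives
$$v=P'_\pi(1-g)^2-(1-P'_\pi g)^2\le P'_\pi(1-g)^2-(1-g)^2+2\xi+2\Delta_\pi .$$
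Also $\xi\le2/T+\epsilon v$, by the AM–GM inequality.

Let $\vartheta$ be a possibly randomized stopping time with mean at most $T_1$, and let $\Xi=\mathbb E\sum_{t<\vartheta}\xi(X_t)$. Summing the last two bounds along the trajectory gives
$$\Xi\le2\epsilon+\epsilon(1+2\Xi+2\mathbb ED_\vartheta),$$
so $\Xi\le6\epsilon+4\epsilon\,\mathbb ED_\vartheta$. Optional stopping now yields
$$\mathbb E_x^\pi[g(X_\vartheta)-D_\vartheta]\le g(x)+6\epsilon+4\epsilon\,\mathbb E_x^\pi D_\vartheta\quad\text{for every }\pi,\tag{5}$$
$$\mathbb E_x^{\pi^\circ}[g(X_\vartheta)-D_\vartheta]\ge g(x)-6\epsilon-4\epsilon\,\mathbb E_x^{\pi^\circ}D_\vartheta .\tag{6}$$

Let $p_\pi(x)$ be the probability of reaching one of the new states within $w$ steps from $x\in\mathcal S$. Stop at the first visit to $\mathcal S\cap\{g\ge c\}$, or at time $w$ if that is earlier. The visit fails to occur with probability at most $p_\pi(x)+\epsilon$. So (5) gives
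$$c-g(x)\le p_\pi(x)+2\,\mathbb E_x^\pi D_w+7\epsilon .\tag{7}$$
The same argument with $\{g\le c\}$ and (6) gives
$$g(x)-c\le p_{\pi^\circ}(x)+7\epsilon .\tag{8}$$

We apply these bounds at $X_\sigma$. The time $\sigma$ takes each value with probability at most $1/T_1$. Also $\mathbb P(\sigma+w>t)\le(1+2\epsilon)\mathbb P(\sigma>t)$ for every $t\ge0$. Hence, under every policy,
$$\mathbb E[p_\pi(X_\sigma);\,X_\sigma\in\mathcal S]\le w/T_1=\epsilon,\qquad\mathbb E[D_{\sigma+w}-D_\sigma]\le2\epsilon\,\mathbb ED_\sigma .\tag{9}$$

A policy attaining $\Phi_d(\Delta)(x)\ge0$ has $\mathbb ED_\sigma\le1$. By (7), (9) and then (5),
$$\Phi_d(\Delta)(x)\le\mathbb E[g(X_\sigma)-D_\sigma]+12\epsilon\le g(x)+22\epsilon .$$
Under $\pi^\circ$, inequality (6) implies $\mathbb ED_\sigma\le2$. By (8), (9) and then (6),
$$\Phi_d(\Delta)(x)\ge\mathbb E[g(X_\sigma)-D_\sigma]-8\epsilon\ge g(x)-22\epsilon .\qquad∎$$

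### C.2 Counting exceptional pairs

Let $\widehat V$ and $\widehat Q$ be the optimal value and action-value functions of $(\widehat P,r)$ with discount $1-n^{-3}$. Let $\Gamma_{sa}=\widehat V(s)-\widehat Q(s,a)$. We use the penalties $\Delta=0$ and $\Delta=\Gamma/b$, where $b$ is a power of two in $[1/(4n),2n]$. Call these *admissible*. There are at most $n$ of them.

With $\gamma=1-1/T$, let $\mathcal G_\Delta f$ be the unique solution $g$ of
$$g=(1-\gamma)f+\gamma\widehat{\mathcal T}_{-\Delta}g .\tag{10}$$
The map $\mathcal G_\Delta$ preserves $[0,1]^S$ and is nonexpansive in $\|\cdot\|_\infty$. For $f\in[0,1]^S$, equation (10) gives
$$\|\widehat{\mathcal T}_{-\Delta}g-g\|_\infty\le1/T,\qquad\|g-f\|_\infty\le T\|\widehat{\mathcal T}_{-\Delta}f-f\|_\infty .\tag{11}$$

**Lemma 12.** *Fix one of the admissible penalties $\Delta$. Let $f$ be either a fixed vector in $[0,1]^S$ or $\Phi_d(\Delta)$ for a fixed description $d$. Then $\mathcal G_\Delta f$ has at least $m$ exceptional pairs with probability at most $e^{-mn\beta/4}$.*

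*Proof.* We apply the idea behind the absorbing MDP of Agarwal et al. (2020) to $m$ rows at once. Fix a set $J$ of $m$ pairs.

For $z\in[0,n^3]^J$, replace $\widehat P_{sa}\widehat V$ by $z_{sa}$ on $J$ in the Bellman equation for $\widehat Q$. This defines a penalty $\Delta_z$ that is $8n^4$-Lipschitz in $z$. For $y\in[0,1]^J$, solve (10) with $\Delta_z$ in place of $\Delta$, including inside $f$, and with $y_{sa}$ in place of $\widehat P_{sa}g$ on $J$.

The solution $g_{y,z}\in[0,1]^S$ does not depend on the samples at $J$, and it is $n^6$-Lipschitz in $(y,z)$. It equals $g=\mathcal G_\Delta f$ when $y_{sa}=\widehat P_{sa}g$ and $z_{sa}=\widehat P_{sa}\widehat V$. A grid of spacing $n^{-8}$ has at most $n^{20m}$ points, and one of them satisfies $\|g_{y,z}-g\|_\infty\le n^{-2}\le\beta/8$.

If every pair in $J$ is exceptional for $g$, then at this grid point
$$|E_{sa}g_{y,z}|>\sqrt{\beta\,\mathbb V_{P_{sa}}[g_{y,z}]}+\beta/2\qquad\text{for all }(s,a)\in J.$$
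For a fixed grid point, condition on the rows outside $J$. These $m$ events are then independent, and by (2) each has probability at most $2e^{-n\beta/2}$. A union bound over $J$ and the grid gives
$$\big(2SAn^{20}e^{-n\beta/2}\big)^m\le e^{-mn\beta/4}.\qquad∎$$

**Lemma 13.** *With probability at least $1-\delta$, every admissible $\Delta$ and every $f\in[0,1]^S$ with $\operatorname{sp}(f)\ge1/2$ satisfy $\|\widehat{\mathcal T}_{-\Delta}f-f\|_\infty>1/K$.*

*Proof.* Let $k_j=\lceil S^{1-j/L}\rceil$ for $0\le j\le L$. Then $k_0=S$, $k_L=1$ and $k_j\le2S^{1/L}k_{j+1}$.

Let $\mathcal F_0$ be the $\epsilon$-grid of $[0,1]^S$. For $j\ge1$, let $\mathcal F_j$ consist of the vectors $\Phi_d(\Delta)$ with $|I|<k_j$ and with $u,c$ on the $\epsilon$-grid. Each $\mathcal F_j$ is indexed by a deterministic set of size at most $(2SA/\epsilon)^{k_j}$. The vectors in $\mathcal F_L$ are constant.

By Lemma 12, the probability that $\mathcal G_\Delta f'$ has at least $k_{j+1}$ exceptional pairs for some $f'\in\mathcal F_j$ is at most
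$$\exp\Big(k_{j+1}\big[2S^{1/L}\log(2SA/\epsilon)-n\beta/4\big]\Big)\le\delta/n^2 .$$
Exclude these events for all $j<L$ and all admissible $\Delta$.

Suppose $f$ violates the conclusion. By (11), $\|\mathcal G_\Delta f-f\|_\infty\le\epsilon$. Choose $f_0\in\mathcal F_0$ within $\epsilon$ of $f$. Given $f_j\in\mathcal F_j$, apply Lemma 11 to $\mathcal G_\Delta f_j$, which is allowed by (11). This gives $f_{j+1}\in\mathcal F_{j+1}$ within $23\epsilon$ of $\mathcal G_\Delta f_j$. By nonexpansiveness,
$$\|f_{j+1}-f\|_\infty\le\|f_j-f\|_\infty+24\epsilon .$$
Thus $f$ is within $25L\epsilon<1/4$ of the constant vector $f_L$. This contradicts $\operatorname{sp}(f)\ge1/2$. ∎

### C.3 Completing the proof of Theorem 4

We work on the event of Lemma 13.

**Part 1.** Taking $\Delta=0$ and rescaling gives
$$\operatorname{sp}(h)\le K\|\widehat{\mathcal T}_0h-h\|_\infty\qquad\text{for all }h\in\mathbb R^S.\tag{12}$$
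For any reward $r'$ and discount $\gamma$, the empirical optimal value $V$ satisfies $V=\widehat{\mathcal T}_bV$ with $b=r'-(1-\gamma)\widehat PV\in[-1,1]^{SA}$. Hence $\|\widehat{\mathcal T}_0V-V\|_\infty\le1$, and so $\operatorname{sp}(V)\le K$. Letting $\gamma\uparrow1$ shows that the optimal gain is constant, that $\operatorname{sp}(\widehat h^\star)\le K$, and that $\widehat{\mathcal T}_{r'}\widehat h^\star=\widehat h^\star+\widehat\rho^\star$.

Suppose a state $z$ is recurrent under some policy in $\widehat P$. The reward equal to the indicator of $z$ has positive optimal gain at $z$, and therefore at every state. So $z$ is accessible from every state. The states with this property form a closed communicating set, and all other states are transient under every policy. Hence $\widehat P$ is weakly communicating.

**Part 2.** For a penalty $\Delta$, the vector $\widehat{\mathcal T}_{-\Delta}f-f$ is nonpositive at a maximizer of $f$ and nonnegative at a minimizer. Its sup norm is therefore at most its span.

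Let $e=\operatorname{sp}(\widehat{\mathcal T}_rh-h)$ and $f=h-\widehat V$. Since $\operatorname{sp}(\widehat{\mathcal T}_0h-h)\le e+1$, inequality (12) and Part 1 give $\operatorname{sp}(f)\le K(e+2)$. We claim that
$$\operatorname{sp}(h-\widehat V)\le3Ke+\frac1{4n}.\tag{13}$$
This is immediate if $e\ge1$ or $\operatorname{sp}(f)\le1/(4n)$.

Otherwise $\operatorname{sp}(f)\le n$, and there is a power of two $b\in[1/(4n),2n]$ with $b/2<\operatorname{sp}(f)\le b$. By the definition of $\Gamma$,
$$(\widehat{\mathcal T}_rh-h)(s)=\max_a\big\{-\Gamma_{sa}+n^{-3}\widehat P_{sa}\widehat V+\widehat P_{sa}f\big\}-f(s).$$
Hence $\|\widehat{\mathcal T}_{-\Gamma}f-f\|_\infty\le e+K/n^3$. Lemma 13, applied to $(f-\min f)/b$ and $\Gamma/b$, shows that the left side exceeds $b/K$. Thus $\operatorname{sp}(f)\le Ke+K^2/n^3$, which proves (13).

Applying (13) to $h$ and to $\widehat h^\star$, and adding, gives Part 2.

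**Part 3.** Let $h=\widehat V^\star_\gamma$ with $1-\gamma\le n^{-3}$. The entries of $\widehat{\mathcal T}_rh-h$ lie between $(1-\gamma)\min h$ and $(1-\gamma)\max h$, so its span is at most $K/n^3$. Part 2 gives
$$\operatorname{sp}(h-\widehat h^\star)\le\frac{3K^2}{n^3}+\frac1{2n}\le\frac1n .\qquad∎$$

### C.4 Proof of Corollary 5

We use two results of Zurek and Chen (2024), both for weakly communicating $P$. Their Theorem 1 states that, with probability at least $1-\delta$, if $\widehat P$ is weakly communicating then a bias-optimal policy of $(\widehat P,r)$ has suboptimality at most
$$\sqrt{\frac Cn\log^3\!\Big(\frac{SAn}{\delta(1-\widehat\gamma^\star)}\Big)\big(\operatorname{sp}(h^\star)+\operatorname{sp}(\widehat h^\star)+1\big)} .$$
Their Theorem 3 concerns a policy whose gain and bias are within $1/(3n^2)$ of optimal for the anchored kernel $(1-\frac1n)\widehat P+\frac1n\mathbf 1e_{s_0}^\top$. It gives the same bound without the factor $1-\widehat\gamma^\star$, and with the anchored bias span, which equals $\operatorname{sp}(\widehat V^\star_{1-1/n})$, in place of $\operatorname{sp}(\widehat h^\star)$. They also show that $\operatorname{sp}(h^\star)\le3\tau_{\rm unif}$.

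A uniformly mixing MDP is weakly communicating, so both results apply. The corollary is trivial if its right side is at least $1$. Otherwise, for large $C_5$, Theorem 4 applies with $L=\lceil\log_2S\rceil$ and failure probability $\delta/2$. Substituting its Parts 1 and 3 into the two bounds proves the corollary. ∎

## D Proofs for the Hard Instances

### D.1 Proof of Theorem 6

Let $q=2/\tau$. At each step the chain *jumps* to a uniform state with probability $q$, and otherwise stays put. Then $\kappa(P^\tau)=(1-q)^\tau<1/4$, so $\tau(P)\le\tau$.

**Part 1.** A row has no sampled jump with probability $(1-q)^n\ge e^{-4n/\tau}\ge(\delta/S)^{1/4}$. Split the states into two groups of size at least $S/3$. Independently, each group contains an absorbing state of $\widehat P$ with probability at least $1-e^{-\delta^{1/4}/3}\ge\delta^{1/4}/6$. So there are two absorbing states with probability at least $\sqrt\delta/36>\delta$.

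**Part 2.** Let $d=6nq=12n/\tau$. By a Chernoff bound, every row has fewer than $d$ sampled jumps, except with probability at most $S2^{-d}\le S^{-7}$. Condition on such jump counts. The destinations are then independent and uniform.

Let $\ell=\lfloor\log S/(4\log d)\rfloor$. Exploring the out-neighborhoods of radius $\ell$ around states $1$ and $2$ exposes at most $4S^{1/4}$ states. The two neighborhoods are therefore disjoint, except with probability at most $16/\sqrt S$.

Under $\widehat P$, each step is a jump with probability at most $6q$. For $t<t_0:=\lceil(\ell+1)/(24q)\rceil$, Markov's inequality shows that each of the two walks leaves its neighborhood by time $t$ with probability below $1/4$. Let $r$ be the indicator of the first neighborhood. Then
$$\widehat P^tr(1)-\widehat P^tr(2)>1/2\qquad\text{for all }t<t_0 .$$
Hence $\tau(\widehat P)\ge t_0\ge\tau\log S/(192\log d)$.

If $r$ has constant empirical gain and bias $h$, then the sum of these differences over $t<t_0$ telescopes to at most $2\operatorname{sp}(h)$. Thus $\operatorname{sp}(h)\ge t_0/4$. ∎

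### D.2 Proof of Theorem 7

**Lower bound.** Let $q=10/\tau$. The states are two hubs, $0$ and $1$, and $m=S-2$ leaves. At each step the state stays put with probability $1-q$. Otherwise a hub moves to a uniform leaf, and a leaf moves to hub $a$, where $a\in\{0,1\}$ is the chosen action.

Fix a policy and couple two copies of the chain. While one is at a hub and the other is at a leaf, make their moves mutually exclusive. They then reach the same type of state in expected time $1/(2q)$. Afterwards, move them simultaneously, sending them from the hubs to the same leaf. They meet within two such moves. The expected meeting time is at most $5/(2q)=\tau/4$, so $\tau_{\rm unif}\le\tau$.

Let $W$ be the set of leaves observed from hub $0$ under action $0$. Let $\pi$ take action $0$ at both hubs and on $W$, and action $1$ elsewhere. The set $\{0\}\cup W$ is closed under $\widehat P_\pi$. From hub $1$, it can be entered only through a transition from hub $1$ to $W$. Let $p$ be the empirical probability of that transition. Then $\kappa(\widehat P_\pi^t)\ge1-tp$, so
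$$\widehat\tau_{\rm unif}\ge1/(2p).$$
The two hubs are sampled independently, so $\mathbb Ep\le nq^2/m$. Markov's inequality gives the first claim. For the second, $np$ is an integer, so $\mathbb P(p>0)\le n^2q^2/m<1/2$ when $n\le\tau\sqrt m/15$.

**Upper bound.** Agrawal (2020) shows that $\mathbb E\exp\big(\frac n2\mathrm{KL}(\widehat P_{sa}\|P_{sa})\big)\le2^{S-1}$. Hence, with probability at least $1-\delta$, every row has divergence at most $2(S+\log(SA/\delta))/n$.

For large $C_6$, the chain rule and Pinsker's inequality then show that the $3\tau_{\rm unif}$-step distributions of $\widehat P_\pi$ and $P_\pi$ are within $1/16$ in total variation. This holds for every deterministic policy and every starting state. Therefore $\kappa(\widehat P_\pi^{\,3\tau_{\rm unif}})\le1/8+2/16=1/4$. ∎
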